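\documentclass[12pt,oneside]{article}
\usepackage[margin=2cm,includeheadfoot]{geometry}
\usepackage[round,semicolon]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs}

\DeclareMathOperator{\MMI}{MMI}
\DeclareMathOperator{\BROJA}{BROJA}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\GH}{GH}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{\bf Continuity and Additivity of Nine Bivariate\\ Information Decompositions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bivariate information decomposition splits the information that two finite random variables carry about a third into shared, unique and complementary parts. Rauh, Banerjee, Olbrich, Mont\'ufar and Jost compared nine such decompositions and found that only one of the nine, $I_{\BROJA}$, is both continuous and additive. We give a short, self-contained proof. The longest step of the original proof is the additivity of three decompositions related to common information, for which three different arguments were used. Here a single argument, consisting of two applications of the chain rule, covers all three. The negative statements follow from small explicit examples. One of these corrects an earlier claim: the shared information of the dependency decomposition is subadditive, and it is not superadditive.
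\end{abstract}

\section{Introduction}
\label{sec:introduction}

The mutual information of \citet{Shannon48} varies continuously with the underlying distribution, and it adds up over independent systems. \citet{WB10} proposed to divide the mutual information between a target $S$ and a pair of sources $Y,Z$ into shared information $SI$, unique information $UI$ and complementary information $CI$, subject to
\begin{equation}
\label{eq:deco}
\begin{aligned}
I(S;Y)&=SI(S;Y,Z)+UI(S;Y\setminus Z),\\
I(S;Z)&=SI(S;Y,Z)+UI(S;Z\setminus Y),\\
I(S;YZ)&=SI(S;Y,Z)+UI(S;Y\setminus Z)+UI(S;Z\setminus Y)+CI(S;Y,Z).
\end{aligned}
\end{equation}
These equations leave one degree of freedom, and many ways of fixing it have been suggested; see the survey by \citet{Liardi26}. It is natural to ask for which of them the parts are again continuous and additive.

\citet{Rauh22} studied this question for nine decompositions of finite random variables. They concluded that the decomposition $I_{\BROJA}$ of \citet{BROJA14} is the only one of the nine with both properties. This note reproves their result (Corollary~\ref{cor:main}), together with all entries of the following table. Here ``super'' and ``sub'' mean superadditive and subadditive, respectively, but not additive. The column $I_{\IG}$ refers to distributions of full support, on which that decomposition is defined.
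\begin{center}
\begin{tabular}{lccccccccc}
\toprule
& $I_{\min}$ & $I_{\MMI}$ & $I_{\red}$ & $I_{\BROJA}$ & $I_{\dep}$ & $I_\cap^\wedge$ & $I_\cap^{\GH}$ & $I_\cap^*$ & $I_{\IG}$\\
\midrule
continuous & yes & yes & no & yes & yes & no & no & no & yes\\
$SI$ additive & super & super & super & yes & sub & yes & yes & yes & super\\
\bottomrule
\end{tabular}
\end{center}

The main simplification concerns the additivity of the three $I_\cap$ decompositions \citep[Theorem~13]{Rauh22}. For $I_\cap^\wedge$, the original proof quotes the structure of the common random variable of \citet{GK73} and its behaviour under products. For $I_\cap^{\GH}$, it uses the chain rule, selects a best value of one target and constructs two new auxiliary variables. For $I_\cap^*$, it passes to another joint distribution in order to reduce to $I_\cap^{\GH}$, and this passage has to be compatible with products.

We need none of these constructions. All three measures maximize $I(S;Q)$ subject to two Markov conditions (Lemma~\ref{lem:markov}). If $Q$ satisfies these conditions for a pair of independent systems, then $Q$, with variables of one system appended, satisfies them for the other system. Additivity follows at once (Theorem~\ref{thm:cap}). Splitting an auxiliary variable by the chain rule is a standard device of multi-user information theory \citep{CK11,BG15}, and it is also the idea behind the original proof for $I_\cap^{\GH}$. What is added here is the common formulation in which this one step suffices.

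One entry of the table differs from \citet[Theorem~12]{Rauh22}, where $SI_{\dep}$ is listed as superadditive. That claim is false as stated: the superadditive quantity is $UI_{\dep}$. We prove the reversed inequality and show that it can be strict (Theorem~\ref{thm:nonadditive}). The classification is not affected.

The proofs use only elementary properties of entropy and divergence. Section~\ref{sec:measures} gives the definitions, Section~\ref{sec:continuity} treats continuity, and Section~\ref{sec:additivity} treats additivity.

\section{The nine information decompositions}
\label{sec:measures}

All random variables are finite, juxtaposition denotes tuples, and logarithms have base two. We write $P$ for the distribution of $(S,Y,Z)$, and $\bar P$ for the distribution obtained by exchanging $Y$ and~$Z$. By~\eqref{eq:deco}, each of $SI$, $UI$, $CI$ determines the others, so we specify only one of them.

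\paragraph{$\bullet\;\;\boldsymbol{I_{\min}}$ and $\boldsymbol{I_{\MMI}}$}
With the specific information $I(S=s;Y)=D(P(Y|s)\|P(Y))$, the measure of \citet{WB10} and the minimum mutual information \citep{Barrett15} are
\[
SI_{\min}=\sum_s P(s)\min\{I(S=s;Y),I(S=s;Z)\},\qquad
SI_{\MMI}=\min\{I(S;Y),I(S;Z)\}.
\]

\paragraph{$\bullet\;\;\boldsymbol{I_{\red}}$}
Let $C_Z=\conv\{P(S|z):P(z)>0\}$. \citet{HSP13} put
\[
I_S(Y\searrow Z)=I(S;Y)-\sum_yP(y)\min_{R\in C_Z}D(P(S|y)\|R)
\]
and $SI_{\red}=\min\{I_S(Y\searrow Z),I_S(Z\searrow Y)\}$.

\paragraph{$\bullet\;\;\boldsymbol{I_{\BROJA}}$}
Let $\Delta_P$ consist of the distributions whose $(S,Y)$- and $(S,Z)$-marginals agree with those of $P$. Following \citet{BROJA14},
\[
UI_{\BROJA}(S;Y\setminus Z)=\min_{R\in\Delta_P}I_R(S;Y|Z)=U(P)-I(S;Z),
\qquad U(P):=\min_{R\in\Delta_P}I_R(S;YZ).
\]

\paragraph{$\bullet\;\;\boldsymbol{I_{\dep}}$}
Let $P_{Y-S-Z}=P(S)P(Y|S)P(Z|S)$, which is the entropy maximizer in $\Delta_P$. Let $P_\Delta$ be the entropy maximizer among the distributions that share all three pair marginals with~$P$. The measure of \citet{JEC18} is
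\begin{equation}
\label{eq:dep}
UI_{\dep}(S;Y\setminus Z)=\min\{I_{P_{Y-S-Z}}(S;Y|Z),\,I_{P_\Delta}(S;Y|Z)\}.
\end{equation}

\paragraph{$\bullet\;\;\boldsymbol{I_\cap^\wedge}$, $\boldsymbol{I_\cap^{\GH}}$ and $\boldsymbol{I_\cap^*}$}
These are due to \citet{GCJEC14}, \citet{GH15} and \citet{Kolchinsky22}, respectively:
\begin{align}
SI_\cap^\wedge&=\sup\big\{I(S;Q):Q=f(Y)=f'(Z)\text{ a.s.}\big\},\notag\\
SI_\cap^{\GH}&=\sup\big\{I(S;Q):I(S;Q|Y)=I(S;Q|Z)=0\big\},\notag\\
SI_\cap^*&=\sup\Big\{I(S;Q):P(s,q)=\sum_yP(s,y)\lambda_{q|y}=\sum_zP(s,z)\lambda'_{q|z}\Big\}.\label{eq:star}
\end{align}
The suprema range over functions $f,f'$, over extensions of $P$ by a variable $Q$, and over stochastic matrices $\lambda,\lambda'$, respectively. We never need them to be attained.

\citet{Kolchinsky22} views the three measures as instances of one construction with different orderings. We use the following common form. Put $T=SYZ$ for $I_\cap^\wedge$, and $T=S$ for the other two. Call $Q$ \emph{admissible} for $P$ if, in some extension of $P$,
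\begin{equation}
\label{eq:admissible}
I(T;Q|Y)=0\qquad\text{and}\qquad I(T;Q|Z)=0.
\end{equation}
For $I_\cap^*$, the two equations are allowed to hold in two different extensions, provided that both give $(S,Q)$ the same distribution.

\begin{lemma}
\label{lem:markov}
Each of the three measures $SI_\cap$ is the supremum of $I(S;Q)$ over its admissible~$Q$. In particular, $SI_\cap^\wedge\le SI_\cap^{\GH}\le SI_\cap^*$.
\end{lemma}
\begin{proof}
For $I_\cap^{\GH}$ this is the definition. It is also the definition for $I_\cap^*$, because $I(S;Q|Y)=0$ means $P(s,y,q)=P(s,y)\lambda_{q|y}$ for a stochastic matrix $\lambda$, and likewise for $Z$.

For $I_\cap^\wedge$, every common function of $Y$ and $Z$ is admissible. Conversely, if $Q$ is admissible, then the random vector $K=P(Q=\cdot\,|SYZ)$ almost surely equals both $P(Q=\cdot\,|Y)$ and $P(Q=\cdot\,|Z)$. So $K$ is a common function. Since $P(Q=\cdot\,|SK)=K$, data processing gives $I(S;Q)\le I(S;K)$.
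\end{proof}
The last step is the classical double Markovity argument \citep{AK06,CK11}.

\paragraph{$\bullet\;\;\boldsymbol{I_{\IG}}$}
For $P$ of full support and $t\in\mathbb R$, let $P^{(t)}$ be the distribution proportional to $P(y,z)P(s|y)^tP(s|z)^{1-t}$. \citet{NQ19} define
\[
CI_{\IG}=\min_{t\in\mathbb R}D(P\|P^{(t)}).
\]

\section{Continuity}
\label{sec:continuity}

Continuity refers to the dependence on $P$ for fixed state spaces. By~\eqref{eq:deco}, it suffices to test one of $SI$, $UI$, $CI$. For $I_{\BROJA}$, \citet{BOJR18} prove a stronger, quantitative statement. For continuity alone, the usual argument for the maximum theorem \citep{Berge63} is enough.

\begin{lemma}
\label{lem:broja-cont}
$I_{\BROJA}$ is continuous.
\end{lemma}
\begin{proof}
Let $P_n\to P$. Accumulation points of minimizers $R_n\in\Delta_{P_n}$ lie in $\Delta_P$, so compactness gives $\liminf U(P_n)\ge U(P)$. Conversely, let $R\in\Delta_P$ be a minimizer, and put $c_n=\min\{P_n(x)/P(x):P(x)>0\}$. Then $c_n\to1$. The vector $(P_n-c_nP)+c_nR$ is non-negative, lies in $\Delta_{P_n}$ and tends to $R$. Hence $\limsup U(P_n)\le U(P)$.
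\end{proof}

The $I_\cap$ decompositions inherit the familiar discontinuity of the G\'acs--K\"orner common information.

\begin{lemma}
\label{lem:cap-discont}
$I_\cap^\wedge$, $I_\cap^{\GH}$ and $I_\cap^*$ are discontinuous.
\end{lemma}
\begin{proof}
Let $Y$ be a uniform bit, let $Z$ be $Y$ flipped with probability $a$, and let $S=YZ$. For $a=0$, the choice $Q=Y$ gives $SI_\cap^\wedge\ge1$. For $0<a<1$, the constraint in~\eqref{eq:star} reads $\lambda_{q|y}=\lambda'_{q|z}$ for all four pairs $(y,z)$. Then $Q$ is independent of $S$, and $SI_\cap^*=0$. By Lemma~\ref{lem:markov}, all three measures jump at $a=0$.
\end{proof}

For $I_{\red}$ we use erasure channels, which also serve as a test case for this measure in \citet{BOJR18}. Let $E_a$ be the distribution in which $S$ is a uniform bit, $Y=S$, and $Z$ equals $S$ with probability $a$ and is erased otherwise. Erasure events are always independent of~$S$. Let $M_a$ be the combination of two independent systems $E_a$ and $\bar E_a$. Thus the target consists of two bits; $Y$ shows the first bit, $Z$ shows the second, and each source also shows the other bit with probability~$a$. Under $M_a$, for every $s$,
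\begin{equation}
\label{eq:Ma}
I(S=s;Y)=I(S=s;Z)=I(S;Y)=I(S;Z)=1+a.
\end{equation}

\begin{lemma}
\label{lem:red-discont}
$SI_{\red}(M_a)=1+a$ for $0<a\le 1$, while $SI_{\red}(M_0)=0$. So $I_{\red}$ is discontinuous.
\end{lemma}
\begin{proof}
For $a>0$, both $C_Y$ and $C_Z$ contain all point masses. They are therefore the whole simplex, and~\eqref{eq:Ma} gives the first value. For $a=0$, let $u$ be the uniform distribution of a bit. Each $P(S|y)$ has the form $\delta\otimes u$ with a point mass $\delta$, and $C_Z$ consists of all products $u\otimes\nu$. The minimum of $D(\delta\otimes u\|u\otimes\nu)=1+D(u\|\nu)$ is $1=I(S;Y)$. So $I_S(Y\searrow Z)=0$, and the same holds with $Y$ and $Z$ exchanged.
\end{proof}

The next lemma only completes the table. It is not used for Corollary~\ref{cor:main} or anywhere in Section~\ref{sec:additivity}.

\begin{lemma}
\label{lem:other-cont}
$I_{\min}$, $I_{\MMI}$ and $I_{\dep}$ are continuous, and $I_{\IG}$ is continuous on the distributions of full support.
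\end{lemma}
\begin{proof}
The first two claims hold because each term $P(s,y)\log\frac{P(s,y)}{P(s)P(y)}$ is continuous in $P$. The proof of Lemma~\ref{lem:broja-cont} applies to any continuous objective and any prescribed marginals. Since entropy maximizers are unique, it shows that $P_{Y-S-Z}$ and $P_\Delta$ are continuous in $P$. This settles~$I_{\dep}$.

For $I_{\IG}$, note that $D(P\|P^{(t)})$ is jointly continuous, and convex in $t$. If $P(s|y)/P(s|z)$ is not constant, the divergence tends to infinity with $|t|$. The minimizers then stay bounded near~$P$, so $CI_{\IG}$ is continuous at $P$. If the ratio is constant, $S$ is independent of $Y$ and of $Z$, and $P_\Delta=P(S)P(Y,Z)$. For every $R$ of full support,
\[
H(R_\Delta)-H(R)\le CI_{\IG}(R)\le I_R(S;Y|Z).
\]
The upper bound is the choice $t=0$. The lower bound holds because $\log R^{(t)}$ is a sum of functions of two variables, so that $D(R\|R^{(t)})=H(R_\Delta)-H(R)+D(R_\Delta\|R^{(t)})$. Both bounds are continuous, and both equal $I(S;YZ)$ at $R=P$.
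\end{proof}

\section{Additivity}
\label{sec:additivity}

\begin{definition}
\label{def:additive}
For independent triples $(S_i,Y_i,Z_i)\sim P_i$, $i=1,2$, let $P_1\otimes P_2$ be the distribution of $(S_1S_2,Y_1Y_2,Z_1Z_2)$. A function $F$ is \emph{additive} if $F(P_1\otimes P_2)=F(P_1)+F(P_2)$ for all $P_1,P_2$ in its domain. It is \emph{superadditive} if $\ge$ always holds, and \emph{subadditive} if $\le$ always holds.
\end{definition}

By~\eqref{eq:deco}, the functions $SI$, $CI$ and $-UI$ differ by additive terms. Each property in Definition~\ref{def:additive} therefore holds for all three or for none of them.

For independent $S_1,S_2$ and arbitrary $Q$, the chain rule takes the form
\begin{equation}
\label{eq:chain}
I(S_1S_2;Q)=I(S_1;Q)+I(S_2;QS_1).
\end{equation}
Dropping variables on the right gives the known additivity of $I_{\BROJA}$ \citep[Lemma~19]{BROJA14}. Appending variables will give that of the $I_\cap$ decompositions.

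\begin{lemma}
\label{lem:broja-add}
$I_{\BROJA}$ is additive.
\end{lemma}
\begin{proof}
If $R_i\in\Delta_{P_i}$, then $R_1\otimes R_2\in\Delta_{P_1\otimes P_2}$, so $U$ is subadditive. Conversely, let $R\in\Delta_{P_1\otimes P_2}$. Its $(S_i,Y_i,Z_i)$-marginal lies in $\Delta_{P_i}$, and $S_1,S_2$ are independent under $R$. By~\eqref{eq:chain},
\[
I_R(S_1S_2;Y_1Y_2Z_1Z_2)\ge I_R(S_1;Y_1Z_1)+I_R(S_2;Y_2Z_2)\ge U(P_1)+U(P_2).\qedhere
\]
\end{proof}

The inequalities in the next theorem rest on the observation of \citet{Rauh22} that a minimum of superadditive functions is superadditive. We supply explicit examples in which they are strict.

\begin{theorem}
\label{thm:nonadditive}
$SI_{\min}$, $SI_{\MMI}$, $SI_{\red}$ and, on distributions of full support, $SI_{\IG}$ are superadditive. $SI_{\dep}$ is subadditive. None of the five is additive.
\end{theorem}
\begin{proof}
\begin{itemize}
\item \emph{$I_{\min}$, $I_{\MMI}$ and $I_{\red}$.}
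Mutual information is additive, and so is specific information for each outcome $s_1s_2$. The function $I_S(Y\searrow Z)$ is superadditive, because $C_{Z_1Z_2}$ contains $R_1\otimes R_2$ whenever $R_i\in C_{Z_i}$. Taking minima (and, for $I_{\min}$, averaging over $s_1s_2$) gives superadditivity.

All three measures are at most $SI_{\MMI}$, which equals $a$ at $E_a$ and at $\bar E_a$. For $0<a<1$, \eqref{eq:Ma} and Lemma~\ref{lem:red-discont} show that all three equal $1+a>2a$ at $M_a=E_a\otimes\bar E_a$.

\item \emph{$I_{\IG}$.}
Since $(P_1\otimes P_2)^{(t)}=P_1^{(t)}\otimes P_2^{(t)}$, the function $D(P\|P^{(t)})$ is additive for each $t$. So $CI_{\IG}$ is superadditive.

Let $P$ be the distribution in which $S$ is a uniform bit, $Y$ is $S$ flipped with probability $\frac14$, and $Z$ is an independent uniform bit. Then $P^{(t)}$ has the same description, with flip probability $1/(1+3^t)$. Hence $g(t)=D(P\|P^{(t)})$ decreases strictly on $(-\infty,1]$ to $g(1)=0$. For $\bar P$ the corresponding function is $g(1-t)$. Thus $CI_{\IG}(P)=CI_{\IG}(\bar P)=0$, whereas
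\[
CI_{\IG}(P\otimes\bar P)=\min_t\big(g(t)+g(1-t)\big)\ge g(\tfrac12)>0.
\]

\item \emph{$I_{\dep}$.}
Entropy is subadditive, so each of the two entropy maximizers for $P_1\otimes P_2$ is the product of the corresponding maximizers for $P_1$ and $P_2$. Both terms in~\eqref{eq:dep} are therefore additive. So $UI_{\dep}$ is superadditive and $SI_{\dep}$ is subadditive.

Let $S$ be a uniform bit, and let $Y$ and $Z$ be copies of $S$, each erased with probability~$\frac12$. Under $P$ they are erased together. Under $P'$ exactly one of them is erased; this is the ``pointwise unique'' distribution of \citet{FL18}. In both cases $H(S|Z)=\frac12$, and the first term in~\eqref{eq:dep}, in which the erasures are independent, is $\frac12-\frac14=\frac14$. The second term is $0$ for $P$, where the pair marginals force $Y=Z$. It is $\frac12$ for $P'$, where they force $YZ$ to determine $S$. Hence
\[
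UI_{\dep}(P\otimes P')=\min\{\tfrac14+\tfrac14,\;0+\tfrac12\}=\tfrac12>0+\tfrac14=UI_{\dep}(P)+UI_{\dep}(P').\qedhere
\]
\end{itemize}
\end{proof}

In the last example, $SI_{\dep}(P\otimes P')=\frac12$ and $SI_{\dep}(P)+SI_{\dep}(P')=\frac34$. So $SI_{\dep}$ is not superadditive.

\begin{theorem}
\label{thm:cap}
The decompositions $I_\cap^\wedge$, $I_\cap^{\GH}$ and $I_\cap^*$ are additive.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:markov}. For a product, $T=T_1T_2$, where $T_i$ is $S_i$ or $S_iY_iZ_i$.

If $Q_i$ is admissible for $P_i$, take the extensions of $P_1$ and $P_2$ to be independent. Then $Q_1Q_2$ is admissible for $P_1\otimes P_2$, and $I(S_1S_2;Q_1Q_2)=I(S_1;Q_1)+I(S_2;Q_2)$. This gives superadditivity.

Conversely, let $Q$ be admissible for $P_1\otimes P_2$. Then
\[
I(T_1;QT_2|Y_1)\le I(T_1;T_2Y_2|Y_1)+I(T_1;Q|T_2Y_1Y_2)=0,
\]
because the first summand vanishes by independence and the second is at most $I(T_1T_2;Q|Y_1Y_2)=0$. The same holds with $Z$ in place of $Y$. (For $I_\cap^*$, each of the two computations takes place in its own extension, and both extensions give $(S_1,QS_2)$ the same distribution.) So $QT_2$ is admissible for $P_1$. Symmetrically, $QT_1$ is admissible for $P_2$. By~\eqref{eq:chain},
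\[
I(S_1S_2;Q)\le I(S_1;QT_2)+I(S_2;QT_1)\le SI_\cap(P_1)+SI_\cap(P_2).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:main}
Among the nine decompositions of Section~\ref{sec:measures}, exactly $I_{\BROJA}$, $I_\cap^\wedge$, $I_\cap^{\GH}$ and $I_\cap^*$ are additive, and only $I_{\BROJA}$ is both continuous and additive.
\end{corollary}
\begin{proof}
The first statement combines Lemma~\ref{lem:broja-add} with Theorems~\ref{thm:nonadditive} and~\ref{thm:cap}. The second then follows from Lemmas~\ref{lem:broja-cont} and~\ref{lem:cap-discont}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The four additive decompositions in the list owe their additivity to the same identity~\eqref{eq:chain}. Dropping variables from it handles the minimization that defines $I_{\BROJA}$, and appending variables handles the three maximizations that define the $I_\cap$ decompositions. The proofs of Lemma~\ref{lem:markov} and Theorem~\ref{thm:cap} treat each source separately. They therefore apply unchanged to the three measures $SI_\cap$ for any finite number of sources, with one condition~\eqref{eq:admissible} per source.

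Like the result of \citet{Rauh22}, Corollary~\ref{cor:main} compares nine given decompositions. It does not say that continuity and additivity characterize $I_{\BROJA}$ among all decompositions. We have not revisited the further topics of that paper, such as differentiability, asymptotic continuity, locking and the UI construction, none of which is needed for the classification.

\end{document}
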